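# The Adaptive Complexity of Submodular Maximization under Packing Constraints: Tight Bounds via No-Regret Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many rounds of parallel value queries are needed to maximize the multilinear extension of a monotone submodular function under packing constraints. For $n$ elements and $n^{-1/25}\le\epsilon\le 1/8$, a $(1-1/e-\epsilon)$-approximation takes
$$\Theta\!\left(\frac{\log n}{\epsilon\,\log(\epsilon^{-1}\log n)}\right)$$
rounds. Up to logarithms, the dependence on the accuracy was previously known only to lie between $\epsilon^{-1/3}$ and $\epsilon^{-2}$. The lower bound uses the constraints to force $\Theta(1/\epsilon)$ search problems to be solved one after another, and it holds even with $\exp(n^{1/3})$ queries. The matching algorithm runs no-regret dynamics in a two-player game with bounded payoffs, with a learning rate that grows with the horizon. It estimates one gradient per round and applies to every down-closed convex set, including matroid polytopes.

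## 1 Introduction

This paper determines how much sequential work is needed for submodular maximization under packing constraints. We are given a value oracle for a monotone submodular function $f:2^{[n]}\to\mathbb R_+$, a polytope $\mathcal K=\{x\in[0,1]^n: Ax\le \mathbf 1\}$ with $A\ge 0$, and an accuracy $\epsilon>0$. Writing $F$ for the multilinear extension of $f$, we seek $x\in\mathcal K$ with
$$F(x)\ge(1-1/e-\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}:=\max_{x'\in\mathcal K}F(x').$$
The factor $1-1/e$ cannot be improved with polynomially many queries [15]. Following Balkanski and Singer [4], we measure an algorithm by its *adaptivity*, the number of rounds it needs when the queries of each round are made in parallel.

For $m$ constraints, the best upper bound we know of is $O(\epsilon^{-2}\log(n/\epsilon)\log m)$, due to Ene, Nguyen and Vladu [12]. The known lower bounds come from the special case of a cardinality constraint. They are $\Omega(\log n/\log\log n)$ [4], and $\Omega(\min\{\epsilon^{-1},\epsilon^{-1/3}\log^{2/3}n\})$ by Li, Liu and Vondrák [14]. We close the gap in both parameters. Let
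$$r^*(n,\epsilon):=\frac{\ln n}{\epsilon\,\ln(\epsilon^{-1}\ln n)}.$$

**Theorem 1.** *Let $n\ge2$ and $0<\epsilon\le 1/8$.*

*(i) For every compact, convex, down-closed $\mathcal K\subseteq[0,1]^n$, a randomized algorithm with $O(r^*(n,\epsilon)+1/\epsilon)$ rounds and $\mathrm{poly}(n,1/\epsilon)$ queries returns $x\in\mathcal K$ with $\mathbb E F(x)\ge(1-1/e-\epsilon)\mathrm{OPT}$.*

*(ii) Let $n$ be sufficiently large and $\epsilon\ge n^{-1/25}$. There is a system of at most $n$ packing constraints with $0/1$ coefficients for which every randomized algorithm with this guarantee and at most $\exp(n^{1/3})$ queries needs at least $r^*(n,\epsilon)/768$ rounds.*

In the range of part (ii) we have $1/\epsilon=O(r^*)$, so the two bounds match. The answer is $\Theta(\log n/\log\log n)$ for fixed $\epsilon$, and $\Theta(1/\epsilon)$ for polynomially small $\epsilon$. Table 1 compares the theorem with earlier work.

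Here is an outline of the argument. We treat the choice of direction in the continuous greedy method as a repeated game. One player chooses elements together with a *price* for each. The other chooses a point at which marginal values are measured. Marginal values are capped at the prices, which makes the payoffs bounded, and yet the first player has a fixed strategy that always earns OPT. Mirror descent with a constant learning rate would now lose $O(\log n/T)$ in $T$ steps. To match the lower bound we need a learning rate of order $\log T$, so weights can change by polynomial factors in one step. The second player makes such steps safe by probing ahead, and the cost of the probes cancels against a negative term in the first player's regret.

The lower bound splits the ground set into $\Theta(1/\epsilon)$ blocks, each of which hides a layered search problem. The constraints tie the answer chosen in one block to the part of the next block that may be used. An algorithm that solves a block is thereby forced into the search problem of the next. Leaving this chain before its end, whether all at once or gradually, costs a constant fraction of the value of one block.

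Section 2 defines the game and Section 3 analyzes the two players. Section 4 combines them into the algorithm, and Section 5 proves the lower bound.

**Table 1.** Rounds of value queries for a $(1-1/e-\epsilon)$-approximation, with $\epsilon\ge n^{-1/25}$. The lower bounds of [4, 14] apply to all three rows.

| Constraint | Earlier upper bounds | This paper |
|---|---|---|
| $m$ packing constraints | $O(\epsilon^{-4}\log^2m\log n)$ [7], $\;O(\epsilon^{-2}\log(n/\epsilon)\log m)$ [12] | $\Theta(r^*)$, Thm. 1 |
| Matroid | $O(\epsilon^{-3}\log^2 n)$ [3, 8, 12] | $O(r^*)$, Cor. 4 |
| Cardinality | $O(\epsilon^{-2}\log n)$ [2, 7, 11, 13] | $O(r^*)$, Cor. 4 |

## 2 Preliminaries

### 2.1 Submodular functions and adaptivity

**Notation.** Inequalities, products and scalar functions of vectors are taken coordinatewise. For $v\ge0$ and a set $Q$ of coordinates, we write $|v|=\sum_a v_a$ and $v(Q)=\sum_{a\in Q}v_a$. The vector $v|_Q$ agrees with $v$ on $Q$ and is zero elsewhere. A set $\mathcal K$ is *down-closed* if $0\le x'\le x\in\mathcal K$ implies $x'\in\mathcal K$. We use the generalized relative entropy
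$$\mathrm{KL}(\pi\|v):=\sum_a\Big(\pi_a\ln\frac{\pi_a}{v_a}-\pi_a+v_a\Big),$$
each term of which is nonnegative.

**The model.** The algorithm knows $\mathcal K$. In each round it submits a batch of sets, chosen using earlier answers and its random bits, and receives their values under $f$. Only queries to $f$ are counted.

**Extensions.** Let $f(i\mid S):=f(S\cup\{i\})-f(S)$. For monotone submodular $f$, this quantity is nonnegative and nonincreasing in $S$. We assume $f(\emptyset)=0$, which loses no generality. The multilinear extension is $F(x)=\mathbb E f(X)$, where $X$ contains each $i$ independently with probability $x_i$.

For $y\in\mathbb R^n_+$, let $R(y)$ contain each $i$ independently with probability $1-e^{-y_i}$, and set $G(y):=\mathbb E f(R(y))$. Monotonicity gives $F\ge G$ on $[0,1]^n$. Also $\partial_iG(y)=\mathbb E f(i\mid R(y))$, which is nonnegative and nonincreasing in $y$. Hence for $y\le y'$,
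$$\langle\nabla G(y'),y'-y\rangle\le G(y')-G(y)\le\langle\nabla G(y),y'-y\rangle.\tag{1}$$

**Normalization.** Until Section 5, $\mathcal K\subseteq[0,1]^n$ is any compact, convex, down-closed set. Let $\mu_i:=\max_{x\in\mathcal K}x_i$. We assume $\mu_i>0$, since other elements can be deleted. As $\mu_i\mathbf e_i\in\mathcal K$, we have $\mu_if(\{i\})\le\mathrm{OPT}$. We also assume that $f$ is scaled so that
$$1/2\le\mathrm{OPT}\le1.\tag{2}$$
Appendix A removes this assumption.

### 2.2 The price game

Give each element $i$ one coordinate $a=(i,\ell)$ for every $\ell=0,\dots,\lceil\log_2n\rceil$, with *price* $\lambda_a:=2^{-\ell}/\mu_i$. A vector $\pi\ge0$ records how much is spent on each element at each price. The amounts bought are
$$(M\pi)_i:=\sum_\ell \pi_{(i,\ell)}/\lambda_{(i,\ell)}.$$
The $\pi$-player chooses from the compact, convex, down-closed set
$$\mathcal P:=\{\pi\ge0:\ |\pi|\le3,\ M\pi\in\mathcal K\},$$
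and the $y$-player chooses $y\in\mathbb R^n_+$. For $a=(i,\ell)$, define the return per unit spent and its capped version,
$$\gamma_a(y):=\partial_iG(y)/\lambda_a,\qquad c_a(y):=\min\{1,\gamma_a(y)\}.$$
Both are nonincreasing in $y$, and $\langle\nabla G(y),M\pi\rangle=\langle\gamma(y),\pi\rangle$. The payoff to the $\pi$-player is
$$g(\pi,y):=G(y)+\langle c(y),\pi\rangle.$$
Despite the cap, the $\pi$-player can secure OPT.

**Lemma 1.** *There is $\pi^*\in\mathcal P$ with all entries at most $1$ such that $g(\pi^*,y)\ge\mathrm{OPT}$ for every $y\ge0$.*

*Proof.* Let $x^*$ maximize $F$ over $\mathcal K$. Let $X$ contain each $i$ independently with probability $x^*_i$, and put $p_i:=\mathbb E f(i\mid X\cap[i-1])$. Adding the elements of $X$ in order shows that $\sum_ix_i^*p_i=\mathrm{OPT}$. For $R=R(y)$ independent of $X$, the same expansion gives
$$\mathrm{OPT}-G(y)\le\mathbb E[f(R\cup X)-f(R)]=\sum_ix^*_i\,\mathbb E f\big(i\mid R\cup(X\cap[i-1])\big)\le\sum_ix_i^*\min\{p_i,\partial_iG(y)\}.\tag{3}$$

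Since $p_i\le f(\{i\})\le1/\mu_i$, element $i$ has a price that is at least $p_i$. Let $a(i)$ be the coordinate of the smallest such price, so that $\lambda_{a(i)}\le 2p_i+1/(n\mu_i)$. Set $\pi^*_{a(i)}:=\lambda_{a(i)}x_i^*\le1$, and set all other entries to zero. Then $M\pi^*=x^*$ and $|\pi^*|\le2\,\mathrm{OPT}+1\le3$. Finally,
$$\langle c(y),\pi^*\rangle=\sum_ix_i^*\min\{\lambda_{a(i)},\partial_iG(y)\},$$
which is at least the right side of (3). ∎

## 3 No-regret dynamics

### 3.1 Framework: continuous greedy as a repeated game

Fix an integer $T\ge3$ and set
$$h=\frac1T,\qquad H=T^{-2/3},\qquad\eta=\frac{\ln T}{3},\qquad\delta=\frac1{2\eta},\qquad\alpha_t=(1-h)^{T-t}.$$
Here $h$ is the length of a step, $H$ is the length of a probe, and $\eta$ is the learning rate. They satisfy $he^\eta=H\le1-h$.

The players use estimates $\hat c(y)$ with entries in $[0,1]$. In this section we assume that every estimate they use satisfies
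$$\|\hat c(y)-c(y)\|_\infty\le h.\tag{4}$$
One round of queries produces such an estimate with high probability (Appendix A).

> **Protocol 1: Dynamics in the price game**
>
> **Init:** $\pi_1=\frac1{4n^2}\mathbf 1$ and $x_1=hM\pi_1$.
>
> **For** $t=2,\dots,T$:
> 1. The $y$-player chooses $y_t$, and $m_t:=\hat c(y_t)$ is announced.
> 2. The $\pi$-player chooses $\pi_t\in\mathcal P$.
> 3. The solution moves to $x_t:=x_{t-1}+hM\pi_t$.
> 4. The clipped drop $d_t:=\min\{\delta,(\hat c(x_{t-1})-\hat c(x_t))_+\}$ is announced.
>
> **Output:** $x_T$.

We have $(M\pi_1)_i\le\mu_i/n$, so $M\pi_1$ is dominated by the average of the points $\mu_i\mathbf e_i\in\mathcal K$. Also $|\pi_1|\le1$, and thus $\pi_1\in\mathcal P$. The output is the average of the points $M\pi_t$, so it lies in $\mathcal K$.

We credit step $t$ with the value $\Gamma_t:=G(y_t)+\langle m_t-d_t,\pi_t\rangle$ and define
$$\mathrm{Reg}:=\sum_{t=2}^T\alpha_t\big(g(\pi^*,y_t)-\Gamma_t\big),\qquad \mathrm{Gap}:=\sum_{t=2}^T\alpha_t\Gamma_t-\frac{G(x_T)}h.$$
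The first quantity is the weighted regret of the $\pi$-player. The second measures how far the credits overstate the value actually obtained, and the $y$-player's task is to keep it small.

**Proposition 2.** *For any strategies of the two players,*
$$F(x_T)\ge(1-1/e-h)\,\mathrm{OPT}-h(\mathrm{Reg}+\mathrm{Gap}).$$

*Proof.* By the definitions and Lemma 1,
$$G(x_T)+h(\mathrm{Reg}+\mathrm{Gap})=h\sum_{t=2}^T\alpha_tg(\pi^*,y_t)\ge\big(1-(1-h)^{T-1}\big)\mathrm{OPT}.$$
It remains to use $(1-h)^{T-1}\le e^{h-1}\le1/e+h$ and $F\ge G$. ∎

### 3.2 The $\pi$-player: prescient mirror descent with a correction

The $\pi$-player keeps a positive weight vector, starting from $v_1=\pi_1$, and plays
$$\pi_t=\operatorname*{argmax}_{\pi\in\mathcal P}\ \big\{\eta\alpha_t\langle m_t,\pi\rangle-\mathrm{KL}(\pi\|v_{t-1})\big\},\qquad v_t=\pi_t\exp(-2\eta\alpha_td_t).\tag{5}$$
The first update is called *prescient* because it uses $m_t$. The second lowers the weight of coordinates whose returns have just dropped.

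**Lemma 2.** *The strategy (5) satisfies $v_t\le\pi_t$ and $h\pi_t\le Hv_{t-1}$. Moreover,*
$$\mathrm{Reg}\le\frac{6\ln(2n)+1}{\eta}+21-\frac1\eta\sum_{t=2}^T\mathrm{KL}(\pi_t\|v_{t-1}).$$

*Proof.* The first claim holds because $d_t\ge0$. The objective in (5) is separable, and it is strictly decreasing in coordinate $a$ beyond $v_{t-1,a}\exp(\eta\alpha_tm_{t,a})$. Since $\mathcal P$ is down-closed, $\pi_t\le e^\eta v_{t-1}$. This is the second claim.

The set $\mathcal P$ contains a positive vector and the objective has infinite slope at zero, so $\pi_t$ is positive. First-order optimality gives
$$\eta\alpha_t\langle m_t,\pi^*-\pi_t\rangle\le\Big\langle\ln\frac{\pi_t}{v_{t-1}},\pi^*-\pi_t\Big\rangle=\mathrm{KL}(\pi^*\|v_{t-1})-\mathrm{KL}(\pi^*\|\pi_t)-\mathrm{KL}(\pi_t\|v_{t-1}).$$
The entries of $2\eta\alpha_td_t$ lie in $[0,1]$, where $1-e^{-s}\ge s/2$. Therefore
$$\mathrm{KL}(\pi^*\|v_t)-\mathrm{KL}(\pi^*\|\pi_t)=2\eta\alpha_t\langle d_t,\pi^*\rangle+|v_t|-|\pi_t|\le2\eta\alpha_t\langle d_t,\pi^*\rangle-\eta\alpha_t\langle d_t,\pi_t\rangle.$$
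By (4), we also have $g(\pi^*,y_t)\le G(y_t)+\langle m_t,\pi^*\rangle+3h$. Combining the three inequalities and using $\alpha_t\le1$,
$$\alpha_t\big(g(\pi^*,y_t)-\Gamma_t\big)\le\frac{\mathrm{KL}(\pi^*\|v_{t-1})-\mathrm{KL}(\pi^*\|v_t)-\mathrm{KL}(\pi_t\|v_{t-1})}{\eta}+2\langle d_t,\pi^*\rangle+3h.$$

We now sum over $t$. The entries of $\pi^*$ are at most $1$, so $\mathrm{KL}(\pi^*\|v_1)\le3\ln(4n^2)+1$. The points $x_t$ increase, so $d_{t,a}\le c_a(x_{t-1})-c_a(x_t)+2h$, and hence $\sum_td_{t,a}\le3$ for every $a$. The last two terms thus contribute at most $18+3$. ∎

### 3.3 The $y$-player: probing ahead

By Lemma 2, the next iterate will be dominated by the point
$$\tilde y_t:=x_{t-1}+HMv_{t-1}.$$
Returns measured there are therefore lower bounds on the returns during the step. However, $G(\tilde y_t)-G(x_{t-1})$ can be of order $H$, which is too much to add to Gap in every step. The $y$-player first finds the coordinates that the probe affects significantly,
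$$Q_t:=\{a:\ \hat c_a(\tilde y_t)<\hat c_a(x_{t-1})-\delta\},$$
and then plays
$$y_t:=\begin{cases}\tilde y_t&\text{if }v_{t-1}(Q_t)\ge 6H/\delta\quad\text{(a heavy step)},\\ x_{t-1}+HM(v_{t-1}|_{Q_t})&\text{otherwise}\quad\text{(a light step)}.\end{cases}\tag{6}$$

**Lemma 3.** *If the players follow (5) and (6), then*
$$\mathrm{Gap}\le14+\frac1\eta\sum_{t=2}^T\mathrm{KL}(\pi_t\|v_{t-1}).$$

*Proof.* Let $s_t:=\langle(\gamma(x_t)-\mathbf 1)_+,\pi_t\rangle\ge0$ be the part of the return that exceeds the cap. We will show that for $t\ge2$,
$$\Gamma_t\le\frac{G(x_t)-(1-h)G(x_{t-1})}h+\frac{\mathrm{KL}(\pi_t\|v_{t-1})}\eta+Hs_{t-1}-s_t+14h.\tag{7}$$
Fix $t$ and abbreviate $v=v_{t-1}$, $\pi=\pi_t$, $m=m_t$, $d=d_t$, $Q=Q_t$ and $\tilde y=\tilde y_t$.

*The cost of a probe.* Recall that $v\le\pi_{t-1}$. For any set $Q'$ of coordinates, (1) gives
$$G\big(x_{t-1}+HM(v|_{Q'})\big)-G(x_{t-1})\le H\langle\gamma(x_{t-1}),v|_{Q'}\rangle\le Hv(Q')+Hs_{t-1}.\tag{8}$$

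*The returns after the step.* Since $x_t\le\tilde y$, we have $c_a(x_t)\ge\max\{\hat c_a(\tilde y),\hat c_a(x_t)\}-h$. For each $a$, either $d_a=\delta$ or $\hat c_a(x_t)\ge\hat c_a(x_{t-1})-d_a$. Use the first term of the maximum in the first case and the second term in the second. With the definition of $Q$, this gives
$$c_a(x_t)\ge\begin{cases}\hat c_a(\tilde y)+\delta-d_a-h&\text{if }a\in Q,\\ \hat c_a(x_{t-1})-d_a-h&\text{if }a\notin Q.\end{cases}\tag{9}$$

*Heavy steps.* Here $m=\hat c(\tilde y)$. We apply (9) on $Q$ and the bound $c_a(x_t)\ge m_a-h$ elsewhere. By (1) and $|\pi|\le3$,
$$\frac{G(x_t)-G(x_{t-1})}h\ge\langle c(x_t),\pi\rangle+s_t\ge\langle m-d,\pi\rangle+\delta\pi(Q)+s_t-3h.$$
By (8), $G(y_t)-G(x_{t-1})\le3H+Hs_{t-1}$. For each coordinate we have $\pi_a\ln(\pi_a/v_a)+v_a\ge(1-1/e)v_a$. Summing over $Q$ yields $\pi(Q)+\mathrm{KL}(\pi\|v)\ge v(Q)/2$. As the step is heavy,
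$$3H\le\frac{\delta\, v(Q)}2\le\delta\pi(Q)+\frac{\mathrm{KL}(\pi\|v)}\eta.$$
Together these bounds give (7).

*Light steps.* We account for the step in two parts, adding the coordinates in $Q$ first. The intermediate point $x':=x_{t-1}+hM(\pi|_Q)$ satisfies $x'\le y_t$ and $x'\le x_t$. Applying (1) to each part,
$$\frac{G(x_t)-G(x_{t-1})}h\ge\sum_{a\in Q}\pi_a\gamma_a(x')+\sum_{a\notin Q}\pi_a\gamma_a(x_t)\ge\sum_{a\in Q}\pi_ac_a(y_t)+\sum_{a\notin Q}\pi_ac_a(x_t)+s_t.$$
For $a\in Q$ we have $c_a(y_t)\ge m_a-h$. Since $x_{t-1}\le y_t$, we have $\hat c(x_{t-1})\ge m-2h$, so (9) gives $c_a(x_t)\ge m_a-d_a-3h$ for $a\notin Q$. Hence
$$\frac{G(x_t)-G(x_{t-1})}h\ge\langle m-d,\pi\rangle+s_t-9h.$$
By (8), $G(y_t)-G(x_{t-1})\le 6H^2/\delta+Hs_{t-1}$. Finally, $6H^2/\delta=4hT^{-1/3}\ln T\le(12/e)h\le5h$. This proves (7) for light steps as well.

*Summation.* Multiply (7) by $\alpha_t\le1$ and sum over $t$. Because $(1-h)\alpha_t=\alpha_{t-1}$, the terms in $G$ telescope to $(G(x_T)-\alpha_1G(x_1))/h$. By (1), $G(x_1)\ge hs_1$. The terms in $s$ then total
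$$-\alpha_1s_1+\sum_{t=2}^T\alpha_t(Hs_{t-1}-s_t)\le0,$$
since $H\alpha_t\le\alpha_{t-1}$. The lemma follows. ∎

## 4 The upper bound

### 4.1 The algorithm

> **Algorithm 2: Continuous greedy with probes**
>
> **Given:** $f$ scaled as in (2), the set $\mathcal K$, and $T\ge3$.
>
> **Run** Protocol 1 with the $\pi$-player (5) and the $y$-player (6).
>
> **Output:** $x_T$.

After estimating $c(x_1)$, the algorithm needs at most three estimates per step, at $\tilde y_t$, $y_t$ and $x_t$. It therefore uses at most $3T-2$ rounds.

**Theorem 3.** *Under (2) and (4), the output of Algorithm 2 lies in $\mathcal K$ and satisfies*
$$F(x_T)\ge\Big(1-\frac1e-\frac{42\ln(2n)}{T\ln T}-\frac{72}T\Big)\mathrm{OPT}.$$

*Proof.* The relative entropy terms in Lemmas 2 and 3 cancel, leaving
$$\mathrm{Reg}+\mathrm{Gap}\le35+\frac{18\ln(2n)+3}{\ln T}\le 35+\frac{21\ln(2n)}{\ln T}.$$
Apply Proposition 2 and use $\mathrm{OPT}\ge1/2$. ∎

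Part (i) of Theorem 1 follows by choosing $T$, sampling the estimates, and guessing the scale. The details are in Appendix A.

Apart from sampling, the only substantial computation is the convex program in (5). It has $O(n\log n)$ variables and makes no queries. Our bound concerns rounds of queries, and we do not bound the parallel depth of solving this program.

### 4.2 Matroid constraints

Given a point $x$ of a matroid polytope, randomized pipage rounding returns an independent set $S$ with $\mathbb Ef(S)\ge F(x)$, without querying $f$ [6]. Theorem 1(i) therefore has the following consequence.

**Corollary 4.** *A monotone submodular function can be maximized over the independent sets of a known matroid, within a factor $1-1/e-\epsilon$ in expectation, in $O(r^*(n,\epsilon)+1/\epsilon)$ rounds of value queries.*

For fixed $\epsilon$, this matches the lower bound of [4]. We do not claim that the dependence on $\epsilon$ is optimal for a single matroid.

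### 4.3 Related works

Continuous greedy is due to Calinescu, Chekuri, Pál and Vondrák [6]. Without the caps $p_i$, inequality (3) is the classical bound of Nemhauser, Wolsey and Fisher [16]. The caps are supporting prices, as used in combinatorial auctions [10]. Weighting the entropy of each coordinate by its scale is a device from multi-scale online learning [5].

Our analysis uses a technique of Wang, Abernethy and Levy [20]. They derive accelerated methods for smooth convex minimization from weighted regret bounds, by cancelling one player's error against the negative divergence terms of a prescient mirror descent player. The two-part update (5) is a form of optimistic mirror descent [17] with a correction term [18]. Clipped feedback appears in the packing LP solver of Allen-Zhu and Orecchia [1].

Earlier parallel algorithms for our problem [7, 12] adapt solvers for packing LPs. Diakonikolas and Kornowski [9] recently improved the dependence of such solvers on the accuracy to $1/\epsilon$. Their objective is linear and known, so their problem differs from ours, in which the difficulty lies in learning $f$.

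## 5 The lower bound

Fix positive integers $B$, $L$ and $k$, which are the numbers of blocks, layers and slots. Set
$$q=100BL,\qquad\rho=1/q,\qquad C=q^2,\qquad N=C^{2L+1}.$$

**Theorem 5.** *There are at most $BkN$ packing constraints with $0/1$ coefficients on $BkN$ elements, and a distribution over monotone submodular functions, with the following property. If a randomized algorithm uses fewer than $BL$ rounds and at most $J$ queries, then its output $x\in\mathcal K$ satisfies*
$$F(x)\le\Big(1-\frac1e-\frac1{7B}\Big)\mathrm{OPT},$$
*except with probability at most $2BL(J+1)\exp(-k/(6qN))$.*

The optimum of these instances is integral, so the theorem also applies to the problem of finding a feasible set.

### 5.1 The instance

**Elements.** An element is a tuple $(b,j,u,w,z)$. It has a *block* $b\in[B]$, a *slot* $j\in[k]$, a *key* $u\in[C]^L$, an *answer* $w\in[C]^L$ and a *tag* $z\in[C]$. Let $E_b$ be the set of elements of block $b$, and let $E_{b,j}$ be the $N$ elements in its slot $j$.

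**Constraints.** For all $b$ and $j$ we require
$$x(E_{b,j})\le1.\tag{10}$$
For all $b\ge2$, all $j$ and all $w\in[C]^L$ we require
$$x(\{\omega\in E_{b-1,j}:\mathrm{answer}(\omega)=w\})+x(\{\omega\in E_{b,j}:\mathrm{key}(\omega)\ne w\})\le1.\tag{11}$$
For an integral solution, (11) says that each chosen key equals the answer chosen in the same slot of the preceding block. There are at most $Bk(1+C^L)\le BkN$ constraints, and they involve no randomness.

**Secrets.** For each $b\in[B]$ and $j\in[k]$, draw $w^*_{b,j}\in[C]^L$ and $z^*_{b,j}\in[C]$ independently and uniformly. Put $w^*_{0,j}=(1,\dots,1)$ and
$$O_b:=\{(b,j,w^*_{b-1,j},w^*_{b,j},z^*_{b,j}):j\in[k]\}.$$
The indicator vector of $O=\bigcup_bO_b$ satisfies (10) and (11).

**Layers.** Let $Y_{1,0}=E_1$. For $b\ge2$, let $Y_{b,0}$ consist of the elements $(b,j,u,w,z)$ with $u=w^*_{b-1,j}$. For $\ell\in[L]$, let $Y_{b,\ell}$ consist of the elements of $Y_{b,0}$ whose answer agrees with $w^*_{b,j}$ in the first $\ell$ symbols. The *layers* of block $b$ are
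$$X_{b,\ell}:=Y_{b,\ell-1}\setminus Y_{b,\ell}.$$
They are disjoint from one another and from $O_b$.

**The objective.** Elements of a layer count only half once more than $\rho k$ of them have been chosen. Accordingly, define the effective size
$$\phi_b(S):=\frac{|S\cap(E_b\setminus O_b)|}k-\frac12\sum_{\ell=1}^L\Big(\frac{|S\cap X_{b,\ell}|}k-\rho\Big)_+.$$
Let $\psi(s)=e^{-s}$ on $[0,\rho]$ and $\psi(s)=e^{-\rho}(1+\rho-s)$ on $[\rho,1]$. This function is positive, decreasing and convex. It satisfies $1-s\le\psi(s)\le e^{-s}$ and $\psi(1)\le\rho$. Finally, set
$$Z_b(S):=\psi\Big(\frac{|S\cap O_b|}k\Big)e^{-\phi_b(S)},\qquad f_b:=\min\{1-\rho,\ 1-Z_b\},\qquad f:=\frac1B\sum_{b=1}^Bf_b.$$

**Lemma 4.** *The function $f$ is monotone and submodular, $f(\emptyset)=0$, and $\mathrm{OPT}=f(O)=1-\rho$.*

*Proof.* Partition $E_b$ into $O_b$, the layers, and the remaining elements. Then $Z_b$ is a product with one factor per part. Each factor is a positive, nonincreasing, convex function of the number of chosen elements in that part.

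Adding an element lowers $Z_b$ by the decrease in its own factor times the product of the other factors. Both quantities are nonnegative and nonincreasing in $S$. Thus $1-Z_b$ is monotone and submodular. Truncation at a constant and averaging preserve these properties. Lastly, $Z_b(\emptyset)=1$, $Z_b(O)=\psi(1)\le\rho$, and $f\le1-\rho$ everywhere. ∎

### 5.2 The cost of leaving the chain

Let $W_b$ be the set of elements $(b,j,u,w,z)$ with the correct answer $w=w^*_{b,j}$. The next lemma bounds the value of any feasible point that does not carry correct answers through to the last block.

**Lemma 5.** *Suppose that $x\in\mathcal K$ satisfies $x(W_B)\le\rho k$, and $x(O_b)\le\rho k$ for all $b$. Then*
$$F(x)\le\Big(1-\frac1e-\frac1{7B}\Big)\mathrm{OPT}.$$

*Proof.* For each block, define the unused capacity, the mass in the layers, and the mass on correct answers:
$$\nu_b:=1-\frac{x(E_b)}k,\qquad\chi_b:=\frac1k\sum_{\ell=1}^Lx(X_{b,\ell}),\qquad A_b:=\frac{x(W_b)}k.$$
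By (10), $\nu_b\ge0$. Put $A_0:=1$.

For $b\ge2$, sum (11) over $j$, taking $w=w^*_{b-1,j}$ in slot $j$. This gives $A_{b-1}\le\nu_b+x(Y_{b,0})/k$. The same inequality holds for $b=1$ because $Y_{1,0}=E_1$. The set $Y_{b,0}$ is the union of the layers of block $b$ and of $Y_{b,L}\subseteq W_b$. Hence $A_{b-1}\le\nu_b+\chi_b+A_b$, and summing over $b$,
$$\sum_{b=1}^B(\nu_b+\chi_b)\ge1-A_B\ge1-\rho.\tag{12}$$

Using $\psi(s)\ge1-s$, and then the tangent to the concave function $1-e^{-s}$ at $s=1$, we get
$$f_b(S)\le1-e^{-\phi_b(S)}+\frac{|S\cap O_b|}k\le1-\frac1e+\frac{\phi_b(S)-1}e+\frac{|S\cap O_b|}k.$$
Let $S$ contain each element independently according to $x$. Dropping the positive parts in $\phi_b$ gives
$$\mathbb E\phi_b(S)\le1-\nu_b-\frac{\chi_b}2+\frac{L\rho}2.$$
We average over $b$ and apply (12), together with $\rho\le L\rho=1/(100B)$:
$$F(x)\le1-\frac1e-\frac{1-\rho}{2eB}+\frac{L\rho}{2e}+\rho\le1-\frac1e-\frac{0.17}B.$$
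Since $\mathrm{OPT}\ge1-0.01/B$ and $1/7+0.01<0.17$, the claim follows. ∎

### 5.3 One layer per round

Number the layers consecutively, writing $X_\tau=X_{b,\ell}$ for $\tau=(b-1)L+\ell$. Let $\sigma_\tau\in[C]^k$ list the $\ell$-th symbols of $w^*_{b,1},\dots,w^*_{b,k}$. We use two properties of this numbering.

- The layer $X_\tau$ is determined by $\sigma_1,\dots,\sigma_\tau$.
- For $\tau\ge2$, an element in slot $j$ can belong to $X_\tau$ only if one particular symbol of it equals $\sigma_{\tau-1}(j)$. This is symbol $\ell-1$ of its answer if $\ell\ge2$, and the last symbol of its key if $\ell=1$.

**Lemma 6.** *Fix a block $b$ and a position in the key, answer or tag. Let $\xi\in[0,1]^{E_b}$ satisfy $|\xi|\le2k\ln q$, and let $\sigma\in[C]^k$ be uniform and independent of $\xi$. Let $U$ be the set of elements of $E_b$ whose symbol in that position equals $\sigma(j)$, where $j$ is the slot of the element. Then*
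$$\Pr[\xi(U)>\rho k]\le\exp\big(-k/(6qN)\big).$$

*Proof.* Given $\xi$, the contributions of the slots to $\xi(U)$ are independent and lie in $[0,N]$. Their total mean is $|\xi|/q^2\le\rho k/2$, because $4\ln q\le q$. By the Chernoff bound, such a sum with mean at most $\bar\mu$ exceeds $2\bar\mu$ with probability at most $e^{-\bar\mu/(3N)}$. Take $\bar\mu=\rho k/2$. ∎

*Proof of Theorem 5.* Define $f^{(t)}:=\frac1B\sum_bf_b^{(t)}$, where
$$f_b^{(t)}(S):=\min\bigg\{1-\rho,\ 1-\exp\bigg(-\frac{|S\cap E_b|}k+\frac12\sum_{\ell:\,(b-1)L+\ell\le t}\Big(\frac{|S\cap X_{b,\ell}|}k-\rho\Big)_+\bigg)\bigg\}.$$
This function depends only on $\sigma_1,\dots,\sigma_t$.

Fix the algorithm's random bits, and consider a *simulated run* in which round $t$ is answered by $f^{(t)}$. If this run would exceed its budget of rounds or queries, or fails to return a feasible point, we stop it and let its output be zero. The queries of round $t$ in the simulated run depend only on $\sigma_1,\dots,\sigma_{t-1}$.

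Take such a query $S$ and a block $b$. There are two cases.

1. Suppose $|S\cap E_b|>2k\ln q$. Both $Z_b(S)$ and the exponential in $f_b^{(t)}(S)$ are at most $\exp(-|S\cap E_b|/(2k))\le\rho$. Hence $f_b(S)=f_b^{(t)}(S)=1-\rho$.
2. Suppose $|S\cap E_b|\le2k\ln q$. Then $f_b(S)=f_b^{(t)}(S)$ provided that $|S\cap O_b|\le\rho k$, and that $|S\cap X_\tau|\le\rho k$ for each layer of the block with $\tau>t$. The query is independent of the secret tags, and of $\sigma_{\tau-1}$ for every $\tau>t$. By Lemma 6, each of these conditions fails with probability at most $\exp(-k/(6qN))$.

Over all blocks, this imposes at most $B+BL\le2BL$ conditions per query.

The output $x$ of the simulated run depends only on $\sigma_1,\dots,\sigma_{BL-1}$, and $x(E_b)\le k$ for every $b$. Lemma 6 therefore gives the same failure bound for the condition $x(W_B)\le\rho k$, using $\sigma_{BL}$. It also gives it for each condition $x(O_b)\le\rho k$, using the tags. These are $B+1\le2BL$ further conditions.

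By a union bound, all the conditions hold except with the probability stated in the theorem. When they hold, every simulated answer equals the true answer. By induction on the rounds, the real run then coincides with the simulated one, and Lemma 5 applies to its output. ∎

### 5.4 Choice of parameters

*Proof of Theorem 1(ii).* Put
$$\Lambda=\ln(\epsilon^{-1}\ln n),\qquad B=\Big\lfloor\frac1{8\epsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac{\ln n}{24\Lambda}\Big\rfloor.$$
For large $n$ and $\epsilon\ge n^{-1/25}$ we have $1\le\Lambda\le(\ln n)/24$. Thus $B,L\ge1$ and
$$BL\ge\frac1{16\epsilon}\cdot\frac{\ln n}{48\Lambda}=\frac{r^*(n,\epsilon)}{768}.$$
Furthermore, $q\le e^\Lambda\le n^{1/24}$ and $N=q^{4L+2}\le e^{6L\Lambda}\le n^{1/4}$.

Take $k=\lfloor n/(BN)\rfloor$, and pad the ground set to size $n$ with elements that $f$ ignores. Then
$$\frac k{6qN}\ge\frac n{12BqN^2}\ge\frac{n^{1/2}}{q^2}\ge n^{5/12}.$$
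For $J\le\exp(n^{1/3})$ and large $n$, the exceptional probability in Theorem 5 is at most $\exp(-n^{1/3})<\epsilon/7$. Also $1/(7B)\ge8\epsilon/7$. An algorithm with fewer than $BL$ rounds therefore has expected ratio below $1-1/e-\epsilon$ on the random instance, and hence on some fixed instance. ∎

The same factor $\log T$ appears in both halves of the paper. In the construction, each layer tolerates a $\rho$-fraction of mistakes, so $1/\rho$ must exceed the total number of layers. Consecutive layers then shrink by a factor polynomial in the number of rounds. Algorithm 2 allows its weights to grow by a factor of this kind in every step.

### 5.5 Related works

Hiding a solution behind layers that shrink geometrically is the method of Balkanski and Singer [4]. The function $\psi$ and the hidden tags form an instance of the symmetry gap type [15, 19]. Li, Liu and Vondrák [14] combined such an instance with layers, through a truncated product in which the layers appear as penalties in an exponent. Each of our blocks has this form.

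In their polynomial-round construction, consecutive layers are linked by quadratic penalties in the objective. An algorithm can reduce those penalties by spreading its deviation over many layers. Our additional ingredient is to link the blocks through the constraints (11). The total loss (12) is then linear in the deviations, so spreading them does not help.

## Appendix A Proof of Theorem 1(i)

**The horizon.** Put $D=\epsilon^{-1}\ln n>5$ and
$$T=\lceil480(D/\ln D+1/\epsilon)\rceil=O(r^*(n,\epsilon)+1/\epsilon).$$
Since $D/\ln D\ge\sqrt D$, we have $\ln T\ge\frac12\ln D$. Using $\ln(2n)\le2\ln n$, the error in Theorem 3 is at most $(168+72)\epsilon/480=\epsilon/2$.

**The scale.** In the first round, query all singletons and let $V_0:=\max_i\mu_if(\{i\})$. Then $V_0\le\mathrm{OPT}\le nV_0$. If $V_0=0$, return zero. Otherwise run Algorithm 2 in parallel on $f/(2^jV_0)$ for $j=0,\dots,\lceil\log_2n\rceil$. Every copy returns a point of $\mathcal K$, and at least one copy satisfies (2). Fix such a copy.

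**The estimates.** To estimate $c(y)$, draw $I$ fresh independent copies of $R(y)$. Query each of them, together with its extensions by one element. For $a=(i,\ell)$, let $\hat c_a(y)$ be the minimum of $1$ and the sample mean of $f(i\mid R(y))/\lambda_a$. This takes one round and at most $(n+1)I$ queries.

In the fixed copy, $f(i\mid R(y))\le1/\mu_i$ and $\lambda_a\ge1/(2n\mu_i)$, so the samples lie in $[0,2n]$. Apply Hoeffding's inequality conditionally on the past, and take a union bound. With $I=O(n^2T^2\log(nT/\epsilon))$, all the estimates of this copy satisfy (4) except with probability $\epsilon/8$.

**The final choice.** Let $x$ be one of the outputs, and let $X$ contain each $i$ independently with probability $x_i$. The random variable $\sum_ix_if(i\mid X\cap[i-1])$ has mean $F(x)$ and lies in $[0,nV_0]$. One more round of polynomially many queries therefore estimates the values of all outputs to within $\epsilon V_0/8$, except with probability $\epsilon/8$. Return the output with the largest estimate.

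By Theorem 3, its value is at least $(1-1/e-3\epsilon/4)\mathrm{OPT}$ with probability at least $1-\epsilon/4$. This implies the bound in expectation. The total number of rounds is at most $3T$. ∎
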